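# The exponential price of synchronous communication in event-triggered linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richert and Cortés solve linear programs over a network by running a saddle-point dynamics on sampled states, with triggers deciding when the samples are refreshed. Their centralized design has all agents broadcast together, and their distributed design falls back on doing so when broadcasts become frequent. We ask what this synchrony costs and show that the cost is exponential. We construct linear programs with $n$ variables, bounded degree, and condition number at most $2$ on which every synchronous schedule needs more than $2^{n/16}$ rounds of broadcasts to halve the error. This holds even for schedules chosen with full knowledge of the future. With the same dynamics, a simple asynchronous trigger reaches error $\eta$ with $O(\log(1/\eta))$ broadcasts per agent, independently of $n$. The construction also shows that the continuous-time dynamics can switch modes exponentially often in an arbitrarily short time, and that predicting these switches is PSPACE-hard.

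## 1. Introduction

A continuous-time optimization algorithm becomes implementable over a network once one decides when agents exchange their states. Event-triggered designs base this decision on the state itself. A common route is to design a centralized trigger, under which all agents broadcast together, and then to distribute it. Asynchronism is usually seen as the main obstacle in the second step, and one remedy is to make neighbors synchronize when they start to broadcast too often. Richert and Cortés [14] follow this route for linear programming.

We ask how much communication is lost by insisting on synchrony. One might expect to lose at most a factor equal to the number of agents, since everybody could broadcast whenever somebody has to. However, the additional broadcasts change the trajectory. They can steer further agents to the boundary of the nonnegative orthant, and each arrival there forces another broadcast. We show that this effect can be exponential, whatever the choice of synchronous triggers.

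*Literature review.* The analysis of event-triggered coordination has concentrated on excluding Zeno behavior, see the survey [12]. The synchronizing trigger of [14] serves this purpose, as does its counterpart for consensus in [11]. The known negative results that are closest to ours concern particular triggers. Borgers and Heemels [2] show that standard triggers can fail to have a positive minimum inter-event time. Meister et al. [10] show that periodic sampling outperforms a level trigger in large noisy consensus networks. We are not aware of an earlier superpolynomial separation between synchronous and asynchronous triggering of the same dynamics.

For Lipschitz piecewise affine systems, Shen [15] bounds the number of mode switches on a time interval uniformly in the initial state. We know of no published exponential lower bound for projected linear dynamics on a short interval. Exponential examples do exist for the simplex method [8], for collisions of hard balls [4], and, under every pivot rule, for the active-set method in convex maximization [1]. Wolfe [18] showed that steepest feasible descent can jam on a nonquadratic objective, and McCormick [9] avoids such zigzagging by bending the search path. Our doubling of oscillations from layer to layer is in the spirit of [8] and of Telgarsky's sawtooth networks [17].

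Kawamura [7] proved that solving Lipschitz differential equations is PSPACE-hard, and from his work we borrow the idea of evaluating a quantified formula with layers of rapidly decreasing amplitude. Bournez [3] gives a polynomial vector field whose long-time prediction is PSPACE-complete, robustly over Euler meshes.

*Statement of contributions.* Our main result is an exponential separation for the sample-and-hold dynamics of [14]. On an explicit family of sparse, well-conditioned programs, and for a set of initial states of positive measure, every synchronous execution needs more than $2^{n/16}$ rounds to halve the error (Theorem 5.5). The bound covers every centralized trigger set, as well as the distributed algorithm of [14]. In contrast, we give an asynchronous trigger that converges on every program considered in [14] and uses at most $20T+2$ broadcasts per agent in time $T$. On the hard family, its convergence is exponential with absolute constants (Theorem 6.2).

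The difficulty in the lower bound is that the schedule is arbitrary and changes the trajectory. We address it with a chain of identical layers. Each layer forces enough samples for the next one to work, and each restores the regularity that the schedule may have destroyed. The same construction gives an exponential lower bound for steepest feasible descent under every stepsize rule (Corollary 5.7), and shows that it is PSPACE-hard to predict whether an agent reaches zero within a short interval (Theorem 5.9).

*Organization.* Section 2 fixes notation and Section 3 states the problem. Section 4 embeds cascades of integrators in the saddle-point dynamics. Section 5 proves the lower bounds, Section 6 analyzes the asynchronous design, and Section 7 discusses the scope of the results and open questions.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $u_+=\max\{u,0\}$ componentwise. For a vector-valued function, $\|\cdot\|_{\sup}$ is the supremum of the absolute values over all times and components.

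A *sampling set* is a closed set $S\subseteq[0,T]$ containing $0$. Its points are *samples*. Given $S$, the sampled version of a function $u$ is
$$\hat u(t)=u\big(\max(S\cap[0,t])\big).$$

### 2.2. Reflection at zero

For a continuous $Y:[0,T]\to\mathbb R$ with $Y(0)\ge0$, let
$$(\mathcal RY)(t)=Y(t)+\max_{s\le t}\,(-Y(s))_+ .$$
Skorokhod's lemma [6, Lemma 3.6.14] states that $y=\mathcal RY$ is the unique continuous nonnegative function such that $y-Y$ vanishes at $0$, is nondecreasing, and is constant on every interval where $y>0$. Two further properties follow from the formula. First,
$$\|\mathcal RY-\mathcal RY'\|_{\sup}\le2\|Y-Y'\|_{\sup}. \tag{2.1}$$
Second, if $Y$ is monotone on $[s,t]$, then $y(t)=(y(s)+Y(t)-Y(s))_+$.

## 3. Problem statement and network model

We recall the setting of [14]. Given $A\in\mathbb R^{m\times n}$, consider
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0. \tag{3.1}$$
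The standing assumptions are that (3.1) is solvable, that $\|A\|\le1$, and that the minimizer $x_*$ of $c^Tx+\frac12\|x\|^2$ over the feasible set solves (3.1).

The network state is $w=(x,z)\in\mathbb R^n_{\ge0}\times\mathbb R^m$. Each $x_i$ belongs to a real agent and each multiplier $z_\ell$ to a virtual agent. Agents are neighbors if they take part in a common constraint. Let
$$f(w)=-(A^Tz+c+x)-A^T(Ax-b),$$
and define $F=(F_x,F_z)$ by
$$(F_x)_i(w)=\begin{cases}f_i(w),&x_i>0,\\ f_i(w)_+,&x_i=0,\end{cases}\qquad F_z(w)=Ax-b .$$
With $\hat w$ the vector of last broadcast states, the network flows according to
$$\dot w=F(\hat w). \tag{3.2}$$
All executions in this paper begin with a broadcast by every agent at time $0$.

**Definition 3.1 (Synchronous execution).** A *synchronous execution* on $[0,T]$ consists of a sampling set $S$ and a Lipschitz function $w:[0,T]\to\mathbb R^n_{\ge0}\times\mathbb R^m$ that satisfies (3.2) almost everywhere, where $\hat w$ is the sampled version of $w$.

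The definition places no restriction on how $S$ is chosen. The case $S=[0,T]$ is the continuous-time dynamics. Every trigger set solving the centralized design problem [14, Problem 5.1] generates synchronous executions. Indeed, such a set contains only states with $x\ge0$, so a coordinate that became negative would keep its negative velocity forever.

**Problem 3.2 (Price of synchrony).** Compare the number of broadcasts per agent that the best synchronous execution needs to reach a given accuracy with the number that suffices when agents running (3.2) broadcast individually, using local triggers.

We also consider the distributed design [14, Algorithm 6.2], of which we need only two features.

- A real agent broadcasts when the state is in $\mathcal T_i^0=\{\hat x_i>0,\ x_i=0\}$. This keeps $x\ge0$.
- An agent that hears a neighbor at most $r_i^{\min}$ time units after its own last broadcast answers immediately. Here $r_i^{\min}>0$ is a design parameter.

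Repeated broadcasts by one agent at the same instant carry no information, and we regard them as one.

## 4. Cascades of integrators as linear programs

The coupling between real agents in (3.2) is symmetric. In this section we show that, over a short time, it can nevertheless imitate any one-way coupling.

A *cascade* consists of a matrix $W\in\mathbb R^{n\times n}$, an initial state $p^0\in[0,16]^n$, and ranks $\kappa_i\in\{0,\dots,n-1\}$ such that $W_{ij}\ne0$ implies $\kappa_j<\kappa_i$. We call the coordinates *units* and the linear form $(Wp)_i$ the *drive* of unit $i$. Given a sampling set $S\subseteq[0,17]$, the *nominal response* is defined, by induction on the rank, as
$$p_i=\mathcal RP_i,\qquad P_i(t)=p_i^0+\int_0^t(W\hat p)_i . \tag{4.1}$$

Let $\beta\ge1$ bound the absolute row and column sums of $W$. For $\varepsilon\in(0,1]$, set $\lambda=\varepsilon/(12\beta)$ and $D=\operatorname{diag}(\lambda^{\kappa_i})$, and define
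$$B_{ij}=\frac{W_{ij}\,\lambda^{\kappa_i-\kappa_j-1}}{3\beta},\qquad A=\tfrac12(I-B),\qquad b=c=0. \tag{4.2}$$
The absolute row and column sums of $B$ are at most $\frac13$, so the singular values of $A$ lie in $[\frac13,\frac23]$. The only feasible point is $x_*=0$, and the standing assumptions hold. We use the initial states
$$\Omega_\varepsilon=\{(D\xi,D\zeta):\ \xi\ge0,\ \|\xi-p^0\|_\infty\le\varepsilon,\ \|\zeta\|_\infty\le\varepsilon\}.$$

**Proposition 4.1 (Realization of a cascade).** *Let $\delta\in(0,1]$, $G=(34\beta)^n$, and $0<\varepsilon\le\delta/(300\beta G^2)$. Consider a synchronous execution for (4.2) on $[0,17\varepsilon]$ that starts in $\Omega_\varepsilon$, and write its sampling set as $\varepsilon S$. Then $\xi(t)=D^{-1}x(\varepsilon t)$ has the form $\xi_i=\mathcal RY_i$, where*
$$\|Y-P\|_{\sup}\le\delta/2,\qquad\|\xi-p\|_{\sup}\le\delta ,$$
*and $p,P$ are given by (4.1) for the same $S$.*

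*Proof.* Let $\zeta(t)=D^{-1}z(\varepsilon t)$ and $E=D^{-1}B^TD$. Then
$$D^{-1}AD=\tfrac12I-\tfrac2\varepsilon W,\qquad D^{-1}A^TD=\tfrac12(I-E).$$
Since $|E_{ji}|\le\lambda|W_{ij}|/(3\beta)$, the absolute row sums of $E$ are at most $\varepsilon/(36\beta)$. Substitution gives
$$\dot\zeta=\tfrac\varepsilon2\hat\xi-2W\hat\xi,\qquad \varepsilon D^{-1}f=W\xi+d,$$
where
$$d=-\varepsilon\xi-EW\xi-\tfrac\varepsilon2(I-E)\big(\zeta+\tfrac12\xi\big).$$
The equation for $\zeta$ yields $\|\zeta\|_{\sup}\le1+43\beta\|\xi\|_{\sup}$. Hence
$$\nu:=\varepsilon+\|d\|_{\sup}\le25\beta\varepsilon\,(1+\|\xi\|_{\sup}). \tag{4.3}$$

Define $Y(t)=\xi(0)+\int_0^t(W\hat\xi+\hat d)$. By (3.2), $\dot\xi_i\ge\dot Y_i$. If this inequality is strict, then $\hat\xi_i=0$ and the unit has not moved since the last sample, so $\xi_i=0$. Skorokhod's lemma gives $\xi_i=\mathcal RY_i$.

Let $\Delta_r$ be the largest value of $\|Y_i-P_i\|_{\sup}$ over units of rank at most $r$, with $\Delta_{-1}=0$. Sampling does not increase the supremum norm, so (2.1) gives
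$$\Delta_r\le17\nu+34\beta\Delta_{r-1}.$$
Thus $\|Y-P\|_{\sup}\le G\nu$. The same recursion, with $16$ in place of $17\nu$, gives $\|P\|_{\sup}\le G$. Consequently $\|\xi\|_{\sup}\le2G(1+\nu)$, and (4.3) implies
$$\nu\le75\beta G\varepsilon(1+\nu)\le\frac{\delta}{4G}(1+\nu).$$
Therefore $\nu\le\delta/(2G)$, and both estimates follow. ∎

## 5. Lower bounds for synchronous communication

We first build a cascade whose oscillations double at each level under every schedule. We then use it to count broadcasts and to evaluate quantified formulas.

### 5.1. A frequency-doubling clock

Fix $k\ge1$ and set
$$\delta=2^{-8(k+1)^2}.$$
The *clock* has one unit $p_\star$, and sixteen units $p_{\ell,0},\dots,p_{\ell,15}$ at each level $\ell\in\{0,\dots,k\}$. Define the second differences
$$h_{\ell,j}=p_{\ell,j-1}-2p_{\ell,j}+p_{\ell,j+1},\qquad 2\le j\le13 .$$
The units are specified as follows.

| unit | rank | initial value | drive |
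|---|---|---|---|
| $p_\star$ | $0$ | $1$ | $0$ |
| $p_{0,j}$ | $1$ | $j+1$ | $-p_\star$ |
| $p_{\ell+1,j}$ | $\ell+2$ | $0$ | $(48+j)(h_{\ell,2}+h_{\ell,6})-2^{12}(h_{\ell,4}+h_{\ell,8})$ |

The idea is that the units of a level are charged to values in arithmetic progression and then discharged at a common rate. They reach zero one after another, which forces sixteen samples. Meanwhile, their second differences form a train of pulses that charges and discharges the next level twice.

In this subsection we fix a cascade containing the clock, possibly with further units that do not enter the drives above. We also fix $\varepsilon$ and an execution as in Proposition 4.1, and we work in the rescaled time interval $[0,17]$. The only property of $S$ that we use is the following.

**Lemma 5.1 (Kinks force samples).** *Suppose that, on some interval, $p_{\ell,j}=Q(j-\theta)_+$ for all $j$, where $Q>16\delta$. Suppose that $\theta$ is continuous and increasing, runs from at most $-1$ to $16$, and is affine on every open subinterval without samples. Then, for each $j\in\{0,\dots,15\}$, the interval contains a sample at which $|\theta-j|<\frac14$.*

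*Proof.* Otherwise both $\theta$ and $\xi_{\ell,j}$ are affine on the interval where $|\theta-j|\le\frac14$. Take second differences over its endpoints and midpoint. The result is $0$ for $\xi_{\ell,j}$ and $Q/4$ for $p_{\ell,j}$. Proposition 4.1 then gives $Q/4\le4\delta$, a contradiction. ∎

**Definition 5.2 (Sweeps and regular levels).** A *sweep* of level $\ell$ is an interval $I=[t_1,t_2]$ with $t_1\in S$, together with numbers $Q,v$ and a Lipschitz *phase* $\theta:I\to\mathbb R$, such that:

- (S1) $|\theta(t_1)|<\frac14$, $\theta(t_2)=16$, and $v\le\dot\theta\le2v$ almost everywhere;
- (S2) $p_{\ell,j}=Q(j-\theta)_+$ and $\dot P_{\ell,j}=-Q\dot\theta$ on $I$, for all $j$;
- (S3) for each $j\in\{0,\dots,15\}$, $I$ contains a sample at which $|\theta-j|<\frac14$;
- (S4) $2^{-8\ell^2}\le Q\le4^\ell$ and $1\le v\le2^{15\ell}$.

Level $\ell$ is *regular* if it has $2^\ell$ pairwise disjoint sweeps outside which all $h_{\ell,j}$ vanish.

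**Lemma 5.3 (Pulses).** *Let level $\ell$ be regular and $2\le j\le13$. Then $\hat h_{\ell,j}$ is nonnegative and vanishes outside the sweeps. Within a sweep, the set $J_j=\{\hat h_{\ell,j}>0\}$ is an interval, and:*

1. *the phase on $J_j$ lies in $(j-1,j+\frac94)$, and $J_j$ precedes $J_{j'}$ whenever $j'\ge j+2$;*
2. *the integral of $\hat h_{\ell,j}$ over $J_j$ is at most $4Q/v$;*
3. *the times with phase in $[j+\frac14,j+\frac12]$ belong to $J_j$ and contribute at least $Q/(16v)\ge2^{-8(\ell+1)^2}\ge\delta$ to this integral.*

*Proof.* By (S2), on a sweep,
$$h_{\ell,j}=Q\,(1-|\theta-j|)_+ . \tag{5.1}$$
If $\hat h_{\ell,j}(t)\neq0$, then the last sample up to time $t$ lies in a sweep and has phase in $(j-1,j+1)$. By (S3), that sweep has a later sample with phase in $(j+\frac74,j+\frac94)$, and $t$ must precede it. Since $\hat\theta$ is nondecreasing, this proves the opening claims and item 1. Item 2 follows from $\hat h_{\ell,j}\le Q$ and $\dot\theta\ge v$.

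When $\theta\in[j+\frac14,j+\frac12]$, (S3) gives $\hat\theta\in(j-\frac14,j+\frac12]$, so $\hat h_{\ell,j}\ge Q/2$. These phases last at least $1/(8v)$. Finally, (S4) gives $Q/(16v)\ge2^{-8\ell^2-15\ell-4}\ge2^{-8(\ell+1)^2}$. ∎

The key point of the next result is that the ratio $2$ in (S1) is reproduced without loss from one level to the next.

**Proposition 5.4 (Every level is regular).** *Levels $0,\dots,k$ are regular. Each sweep of level $\ell<k$ contains two sweeps of level $\ell+1$. The first lies in $J_4$ and ends by phase $\frac92$. The second lies in $J_8$ and ends by phase $\frac{17}2$.*

*Proof.* At level $0$ we have $p_{0,j}=(j-\theta)_+$ with $\theta(t)=t-1$. By Lemma 5.1, there is a sweep with $Q=v=1$ that starts at a sample near phase $0$ and ends at time $17$. Before it, $p_{0,j}$ is affine in $j\ge1$, so all $h_{0,j}$ vanish.

Suppose that level $\ell<k$ is regular. The sampled drives of level $\ell+1$ vanish outside the sweeps of level $\ell$. Take one such sweep, with data $Q,v,\theta$, and write $h_j=h_{\ell,j}$. Assume that all units of level $\ell+1$ are zero at its start. We show below that they are zero again at its end, so this assumption holds for each sweep in turn.

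*Charging and discharging.* By Lemma 5.3, the intervals $J_2,J_4,J_6,J_8$ are disjoint and occur in this order. During $J_2$, the unit $p_{\ell+1,j}$ is $48+j$ times the running integral of $\hat h_2$. Its final value is $(48+j)Q'$, where
$$\frac{Q}{16v}\le Q':=\int_{J_2}\hat h_2\le\frac{4Q}v. \tag{5.2}$$
In particular, $2^{-8(\ell+1)^2}\le Q'\le4^{\ell+1}$ and $Q'>16\delta$. Let $t_0=\inf J_4$. During $J_4$,
$$p_{\ell+1,j}=Q'(j-\vartheta)_+,\qquad\vartheta(t)=-48+\frac{2^{12}}{Q'}\int_{t_0}^t\hat h_4 .$$
By Lemma 5.3 and (5.2), $\vartheta$ has increased by at least $2^{12}/64=64$ when $\theta=\frac92$. It therefore equals $16$ at some $t_2\in J_4$ with $\theta(t_2)\le\frac92$.

Lemma 5.1 applies to $\vartheta$ on $[t_0,t_2]$. Choose a sample $t_1$ there with $|\vartheta(t_1)|<\frac14$. Then (S2) and (S3) hold on $[t_1,t_2]$.

*Speed of the new phase.* Let $H=\min\{h_4(t_1),Q/2\}$, which is positive because $t_1$ is a sample in $J_4$. We claim that
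$$H\le h_4\le2H\quad\text{on }[t_1,t_2]. \tag{5.3}$$
Since $t_1$ is a sample, each of these bounds passes to $\hat h_4$.

The lower bound follows from (5.1), because $\theta\in(3,\frac92]$ on this interval. The upper bound is immediate if $H=Q/2$. Otherwise, $\theta(t_1)=3+H/Q$. Hence $t_1-t_0\le H/(Qv)$, and $\hat h_4\le H$ on $[t_0,t_1]$. The function $\vartheta$ increases by more than $47$ on $[t_0,t_1]$ and by less than $17$ on $[t_1,t_2]$, so
$$47Q'\le2^{12}\frac{H^2}{Qv},\qquad2^{12}H(t_2-t_1)\le17Q' .$$
Thus $t_2-t_1\le\frac{17}{47}H/(Qv)$. Since $h_4$ is $2Qv$-Lipschitz, it grows by at most $\frac{34}{47}H$ on $[t_1,t_2]$. This proves (5.3).

Property (S1) now holds with $v'=2^{12}H/Q'$. From $H\le Q/2$ and (5.2), we get $v'\le2^{15}v$. Moreover, $\vartheta$ increases by more than $15$ in the time $t_2-t_1\le3/(2v)\le\frac32$, so $v'\ge1$. Hence (S4) holds, and $[t_1,t_2]$ is a sweep of level $\ell+1$.

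*The second sweep.* From $t_2$ until $J_6$, all units of level $\ell+1$ are zero. The same argument with $(h_6,h_8)$ in place of $(h_2,h_4)$ gives the second sweep, after which these units are zero again. At all times outside the new sweeps, the formulas above show that $p_{\ell+1,j}$ is affine in $j\ge1$. Therefore all $h_{\ell+1,j}$ vanish there. ∎

### 5.2. The number of broadcasts

The clock alone has $n=16k+17$ units. Its matrix $W$ has integer entries of size at most $2^{13}$, with at most $9$ nonzeros per row and $16$ per column. We may thus take $\beta=2^{17}$. Only consecutive ranks are coupled, so (4.2) gives the matrix
$$A_k=\frac12\Big(I-\frac{W}{3\cdot2^{17}}\Big),$$
which does not depend on $\varepsilon$. Its entries come from a fixed finite set, and its communication graph has bounded degree. The graph is connected, because every unit other than $p_\star$ is coupled to a unit of lower rank. Let $\varepsilon_k=\delta/(300\beta G^2)=2^{-O(k^2)}$.

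**Theorem 5.5 (Synchronous executions need exponentially many rounds).** *Consider (3.1) with $A=A_k$ and $b=c=0$, and let $0<\varepsilon\le\varepsilon_k$. Every synchronous execution starting in $\Omega_\varepsilon$ has the following properties.*

1. *$\|w(0)\|\le1.01$, and $\|x(t)-x_*\|\ge0.98$ for as long as $t\le17\varepsilon$.*
2. *If it is defined on $[0,17\varepsilon]$, it has at least $2^{k+4}>2^{n/16}$ samples in $(0,17\varepsilon]$.*
3. *In that case, one agent passes from a positive value to zero at least $2^k$ times in this interval.*

*In particular, no synchronous execution halves the error with $2^{n/16}$ or fewer rounds of broadcasts.*

*Proof.* The coordinate $x_\star(0)$ is within $\varepsilon$ of $1$, and all other coordinates of $w(0)$ are within $\varepsilon$ of $0$. Also, $\varepsilon\sqrt{2n}\le0.01$. Since $\|F(w)\|\le3\|w\|$, Grönwall's inequality gives
$$\|w(t)-w(0)\|\le(e^{3t}-1)\|w(0)\|\le0.01\qquad\text{for } t\le17\varepsilon .$$
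This proves item 1.

By Proposition 5.4, level $k$ has $2^k$ disjoint sweeps. By (S3), each contains sixteen distinct samples. This proves item 2.

For item 3, consider the unit $(k,1)$ on a sweep $[t_1,t_2]$ of level $k$. We have $\xi_{k,1}(t_1)\ge\frac34Q-\delta>0$. If this unit stayed positive throughout the sweep, Proposition 4.1 and (S2) would give
$$\xi_{k,1}(t_2)=\xi_{k,1}(t_1)+Y_{k,1}(t_2)-Y_{k,1}(t_1)\le-15Q+2\delta<0,$$
which is impossible. ∎

Under continuous sampling, item 3 says that the continuous-time dynamics of one fixed program can switch modes $2^k$ times in an arbitrarily short interval. We next turn to the triggered designs.

**Corollary 5.6 (The designs of Richert and Cortés).** *Theorem 5.5 applies to every trigger set solving [14, Problem 5.1]. If $17\varepsilon\le\min_ir_i^{\min}$, it also applies to the distributed [14, Algorithm 6.2], for all values of the other design parameters.*

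*Proof.* The first claim was explained after Definition 3.1. For the second, suppose that some agent broadcasts at a time $t\le17\varepsilon$. Each of its neighbors $i$ last broadcast at most $t\le r_i^{\min}$ time units earlier, and therefore answers immediately. By connectivity, all agents broadcast at time $t$. The triggers $\mathcal T_i^0$ keep $x\ge0$, so the execution is synchronous up to time $17\varepsilon$. ∎

The sufficient condition for persistent flow in [14, Theorem 6.3] asks for a time $\delta_P$ separating successive activations of each $\mathcal T_i^0$, and the value $\delta_P=\infty$ is reported there from experiments. Here $\delta_P\le17\varepsilon/(2^k-1)$. Thus, already for $k=1$, no positive value works uniformly over bounded sets of initial states.

The construction does not rely on the multipliers, so it also bears on the method studied by Wolfe [18].

**Corollary 5.7 (Steepest feasible descent).** *Consider minimizing $\frac12x^T(I+A_k^TA_k)x$ over $x\ge0$, a problem whose Hessian has condition number at most $1.3$. Let $(x^0,0)\in\Omega_{\varepsilon_k}$ and iterate*
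$$x^{r+1}=x^r+\alpha_rF_x(x^r,0),$$
*with any stepsizes $\alpha_r\ge0$ that keep the iterates feasible. More than $2^{n/16}$ iterations are needed to halve the distance to the minimizer.*

*Proof.* The eigenvalues of the Hessian lie in $[\frac{10}9,\frac{13}9]$. Linear interpolation of the iterates gives a synchronous execution, except that $z$ is held at zero. The equation for $z$ was used only to bound $\|\zeta\|_{\sup}$ in Proposition 4.1 and the speed in Theorem 5.5. Both bounds remain valid when $z\equiv0$. ∎

### 5.3. Predicting the triggers

One might hope to compute the outcome of these events without going through them one by one. We show that this is PSPACE-hard, by attaching logic gates to the clock. Fix an integer $N\ge1$ and let $K=N\delta^{-3}$.

**Lemma 5.8 (Gates).** *Let a unit $o$ have initial value $0$ and drive $h_{\ell,j}-Kh_{\ell,j+3}-Ku$, where $j\in\{2,10\}$ and $u$ is a sum of units. Suppose that each sweep of level $\ell$ is of one of two kinds:*

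- *open, meaning that $u=0$ at all phases in $[j-1,j+2]$;*
- *blocked, meaning that $u\ge\delta^2$ at all these phases.*

*Then $\hat o\le4^{k+1}$, and $\hat o$ vanishes except at phases in $[j-1,j+5]$ of open sweeps. Its integral over each open sweep is at least $\delta^2$.*

*Proof.* The sampled drive is nonpositive outside the intervals $J_j$. In a blocked sweep it is also nonpositive on $J_j$, because $K\delta^2\ge4^k\ge Q$.

Consider an open sweep at whose start $o=0$. From the beginning of $J_j$ until phase $j+2$, the sampled drive equals $\hat h_{\ell,j}$. By Lemma 5.3, $o\ge\delta$ at phases in $[j+\frac12,j+2]$. By (S3), $\hat o\ge\delta$ at phases in $[j+\frac54,j+2]$, and these last at least $3/(8v)\ge\delta$.

Throughout the sweep, $o\le4Q/v\le4^{k+1}$. Since $K\ge64$, the pulse $\hat h_{\ell,j+3}$ returns $o$ to zero by phase $j+\frac72$. The sample near phase $j+4$ then returns $\hat o$ to zero. The argument therefore applies to each sweep in turn. ∎

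**Theorem 5.9 (Prediction is PSPACE-hard).** *From a quantified Boolean formula $\Phi$, one can compute in polynomial time a rational program (3.1), a rational initial state, an agent $g$, and a time $T\le1$ with the following properties. The singular values of $A$ lie in $[\frac13,\frac23]$. In every synchronous execution on $[0,T]$ from this state, $x_g$ reaches zero if and only if $\Phi$ is true. This includes the continuous-time dynamics.*

*Proof.* Deciding quantified Boolean formulas is PSPACE-complete [16]. By the standard normal form, we may assume that
$$\Phi=\forall\omega_1\exists\omega_2\cdots\forall\omega_{k-1}\exists\omega_k\ \varphi(\omega),$$
where $k$ is even and $\varphi$ is a conjunction of $N$ clauses. Call a binary string $\omega$ of length $k$ *good* if it satisfies $\varphi$. Call a shorter string good if neither $\omega0$ nor $\omega1$ is good. Since $\neg\exists\neg\exists=\forall\exists$, the empty string is good exactly when $\Phi$ is true.

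Label the sweep of level $0$ by the empty string, and the two sweeps inside sweep $\omega$ by $\omega0$ and $\omega1$, in order of time. Add the following units to the clock. All start at $0$, except $g$, which starts at $1$. The unit $y_\ell^a$ stands for the literal "$\omega_{\ell+1}=a$".

| unit | drive |
|---|---|
| $y^0_\ell$, for $0\le\ell<k$ | $h_{\ell,2}-Kh_{\ell,6}$ |
| $y^1_\ell$, for $0\le\ell<k$ | $h_{\ell,6}-Kh_{\ell,10}$ |
| $q_\chi$, for each clause $\chi$ | $h_{k,2}-Kh_{k,5}-K\sum_{y\in\chi}y$ |
| $u_k$ | $\sum_\chi q_\chi-Kh_{k,13}$ |
| $u_\ell$, for $0\le\ell<k$ | $o_{\ell+1}-Kh_{\ell,13}$ |
| $o_\ell$, for $0\le\ell\le k$ | $h_{\ell,10}-Kh_{\ell,13}-Ku_\ell$ |
| $g$ | $-Ko_0$ |

We obtain a cascade by ranking these units after the clock, in the order $y,\ q,\ u_k,\ o_k,\dots,u_0,\ o_0,\ g$. Apply Proposition 4.1 with its largest allowed $\varepsilon$, initial state $(Dp^0,0)$, and $T=17\varepsilon$. The numbers $n$, $\log\beta$, and $\log(1/\varepsilon)$ are polynomial in $k+N$, so all data have polynomial bit length. It remains to determine the nominal response.

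*Literals and clauses.* In each sweep of level $\ell$, Lemma 5.3 shows that $y_\ell^0$ is charged to at least $\delta$ on $J_2$ and erased on $J_6$. Likewise, $y_\ell^1$ is charged on $J_6$ and erased on $J_{10}$. The two sweeps of the next level lie in $J_4$ and $J_8$. Hence, throughout a sweep $\omega$ of level $k$, true literals have value at least $\delta$ and false literals have value $0$. Lemma 5.8 thus applies to $q_\chi$, and its open sweeps are those that violate $\chi$.

*Quantifiers.* We show by downward induction on $\ell$ that Lemma 5.8 applies to $o_\ell$ and that its open sweeps are the good ones. The sampled positive input of $u_\ell$ is $\sum_\chi\hat q_\chi$ if $\ell=k$, and $\hat o_{\ell+1}$ otherwise. By Lemma 5.8 and Proposition 5.4, this input vanishes except at phases below $9$ of sweeps of level $\ell$. Its integral over a sweep is zero if the sweep is good, and lies in $[\delta^2,17N4^{k+1}]$ otherwise.

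Since $K\delta\ge17N4^{k+1}$, the pulse $\hat h_{\ell,13}$ erases $u_\ell$ in every sweep, and it acts only after phase $12$. Therefore, at phases in $[9,12]$, we have $u_\ell=0$ in good sweeps and $u_\ell\ge\delta^2$ in the others. This completes the induction.

*Output.* If $\Phi$ is false, then $\hat o_0\equiv0$, so $\xi_g\ge1-\delta$ throughout. If $\Phi$ is true, then $P_g(17)\le1-K\delta^2<-1$. Hence $Y_g(17)<0$, and $\xi_g=\mathcal RY_g$ vanishes at some time. ∎

## 6. Algorithm design with asynchronous communication

In a synchronous execution, an agent that has just announced the value zero may soon be made to announce a positive value. Only then can it be driven to zero again. We remove this mechanism by letting an agent announce zero at any time, while all its other broadcasts wait for a local timer. Enforcing a waiting time is a standard device [5]. It cannot be imposed on $\mathcal T_i^0$, and the analysis shows that it need not be.

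**Algorithm 6.1 (Asynchronous triggers).** Let $\tau=\frac1{10}$ and $e=w-\hat w$, and let $s_i$ be the time since agent $i$ last broadcast. The agents flow according to (3.2). Agent $i$ broadcasts as soon as one of the following holds:

- (a) $i$ is a real agent, $\hat x_i>0$, and $x_i=0$;
- (b) $s_i\ge\tau$, $e_i\ne0$, and $|e_i|\ge\tau|F_i(\hat w)|$.

Both conditions are local. Rule (a) is the trigger $\mathcal T_i^0$ of [14], and rule (b) is a timed version of the error trigger used there. Our Lyapunov function adds the Lagrangian to the squared distance. This supplies a primal-dual cross term of the kind used in [13].

**Theorem 6.2 (Communication rate and convergence).** *Under the standing assumptions, executions of Algorithm 6.1 exist for all time and keep $x\ge0$. Moreover:*

1. *each agent broadcasts at most $20T+2$ times in any interval of length $T$;*
2. *$x(t)\to x_*$;*
3. *if $b=c=0$ and $A$ is square with $\|A^{-1}\|\le3$, then $\|x(t)-x_*\|\le C\exp(-t/C)\|w(0)\|$, where $C$ is an absolute constant.*

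*Proof.* After a broadcast, $e_i=0$, so agent $i$ does not broadcast again at that instant. When no trigger holds, the network flows for a positive time. Rule (a) preserves $x\ge0$. A broadcast by rule (a) sets $\hat x_i=0$, so the next broadcast of that agent must be by rule (b). Of any two consecutive gaps between an agent's broadcasts, at least one therefore has length at least $\tau$. This gives item 1 and existence for all time.

Extend $w$ and $\hat w$ by the constant $w(0)$ to negative times. During flow, each agent has $s_i<\tau$ or $|e_i|\le\tau|\dot w_i|$. Hence
$$\|e(t)\|^2\le\tau^2\|\dot w(t)\|^2+\tau\int_{t-\tau}^t\|\dot w\|^2 . \tag{6.1}$$

*Convergence.* Let $w_*=(x_*,z_*)$ be any KKT pair of the regularized program. Thus $\pi_*=c+x_*+A^Tz_*$ satisfies $\pi_*\ge0$ and $\pi_*^Tx_*=0$. Define
$$L(w)=c^Tx+\tfrac12\|x\|^2+\tfrac12\|Ax-b\|^2+z^T(Ax-b),$$
$$V(w)=\tfrac12\|w-w_*\|^2+\tfrac12\big(L(w)-L(w_*)\big).$$
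We have $V\ge0$ whenever $x\ge0$, because
$$L(w)-L(w_*)=\pi_*^Tx+\tfrac12\|x-x_*\|^2+\tfrac12\|Ax-b\|^2+(z-z_*)^T(Ax-b)\ge-\tfrac12\|z-z_*\|^2 .$$

If $\dot x_i\ne f_i(\hat w)$, then $\hat x_i=\dot x_i=0$ and $f_i(\hat w)<0$. It follows that $f(\hat w)^T\dot x=\|\dot x\|^2$ and $(\hat x-x_*)^T\dot x\le(\hat x-x_*)^Tf(\hat w)$. Using
$$f(\hat w)=-\pi_*-(I+A^TA)(\hat x-x_*)-A^T(\hat z-z_*),$$
we obtain
$$(\hat w-w_*)^T\dot w\le-\|\hat x-x_*\|^2-\|\dot z\|^2,\qquad\nabla L(\hat w)^T\dot w=-\|\dot x\|^2+\|\dot z\|^2 .$$
Since $\|\nabla^2L\|\le3$,
$$\begin{aligned}\dot V&\le-\|\hat x-x_*\|^2-\tfrac12\|\dot w\|^2+\tfrac52\|e\|\|\dot w\|\\&\le-\|\hat x-x_*\|^2-\tfrac14\|\dot w\|^2+\tfrac{25}4\|e\|^2 .\end{aligned}$$
Integrating, and using (6.1) with $\frac{25}4\cdot2\tau^2=\frac18$, gives
$$\int_t^\infty\Big(\|\hat x-x_*\|^2+\tfrac18\|\dot w\|^2\Big)\le V(w(t))+\tfrac18\int_{t-\tau}^t\|\dot w\|^2 . \tag{6.2}$$
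By (6.1) and (6.2), both $x-x_*$ and $\dot x$ are square integrable. This proves item 2.

*Rate.* Assume the hypotheses of item 3, so that $x_*=0$. Below, $C$ denotes absolute constants. Set
$$\gamma(t)^2=\|\dot w(t)\|^2+\int_{t-1}^t\|\dot w\|^2,\qquad\mathcal E(t)=\int_t^\infty\|\dot w\|^2 .$$
Fix a time $t>0$ at which no agent broadcasts, and write $\gamma=\gamma(t)$. We show that $V(w(t))\le C\gamma^2$ for a suitable KKT pair.

By (6.1), $\|e\|\le\gamma$. Also $\|\hat x\|\le3\|\dot z\|$, so $\|x\|\le4\gamma$. Let $z_*=A^{-T}(A^T\hat z)_+$, which makes $w_*=(0,z_*)$ a KKT pair. We have $-A^T\hat z=f(\hat w)+(I+A^TA)\hat x$, and $f(\hat w)_+\le|\dot x|$ componentwise. Hence
$$\|\hat z-z_*\|\le3\big(\|\dot x\|+2\|\hat x\|\big),$$
and so $\|w-w_*\|\le C\gamma$. Furthermore, $L(w_*)=0$ and
$$L(w)\le-x^Tf(w)\le-x^Tf(\hat w)+C\gamma^2 .$$

Coordinates with $f_i(\hat w)=\dot x_i$ contribute at most $\|x\|\|\dot x\|$ to $-x^Tf(\hat w)$. Any other coordinate with $x_i>0$ has $\hat x_i=\dot x_i=0$ and $e_i\ne0$, so rule (b) forces $s_i<\tau$. For such a coordinate, $x_i(t)$ is the integral of $\dot x_i=f_i(\hat w)_+$ over $[t-s_i,t]$. At each time $t'$ where this integrand is positive,
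$$-f_i(\hat w(t))\le f_i(\hat w(t'))-f_i(\hat w(t)).$$
We sum over these coordinates and use that $f$ is $3$-Lipschitz to get
$$-x^Tf(\hat w)\le\|x\|\|\dot x\|+3\int_{t-\tau}^t\|\dot w(t')\|\,\|\hat w(t')-\hat w(t)\|\,dt' .$$
By (6.1), $\|\hat w(t')-\hat w(t)\|\le\|\dot w(t')\|+3\gamma$ in this integral. The right-hand side is therefore at most $C\gamma^2$, and $V(w(t))\le C\gamma^2$ follows.

Now (6.2) gives $\mathcal E(t)\le C\gamma(t)^2$ for almost every $t>0$. Integration over $[t,t+1]$ yields
$$\mathcal E(t+1)\le C\big(\mathcal E(t-1)-\mathcal E(t+1)\big),$$
so $\mathcal E$ decays exponentially with absolute constants. Taking $t=0$ and $w_*=0$ in (6.2) gives $\mathcal E(0)\le C\|w(0)\|^2$. Finally,
$$\|x(t)\|^2\le2\int_t^\infty\|x\|\|\dot x\|\le8\int_t^\infty\gamma^2\le16\,\mathcal E(t-1),$$
which proves item 3. ∎

We can now answer Problem 3.2.

**Corollary 6.3 (Exponential price of synchrony).** *Let $n=16k+17$, $A=A_k$, $b=c=0$, and $w(0)\in\Omega_\varepsilon$ with $0<\varepsilon\le\varepsilon_k$. Let $0<\eta\le\frac12$. Every synchronous execution needs more than $2^{n/16}$ broadcasts per agent to reach $\|x-x_*\|\le\eta$. Algorithm 6.1 reaches this accuracy, and keeps it from then on, after at most $C\log(1/\eta)$ broadcasts per agent, with $C$ an absolute constant.*

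*Proof.* Combine Theorem 5.5 with items 1 and 3 of Theorem 6.2, using $\|A_k^{-1}\|\le3$ and $\|w(0)\|\le1.01$. ∎

**Remark 6.4 (Other cost vectors).** The choice $c=0$ is only a normalization. Since $A_k$ is invertible, translating $z$ by $-A_k^{-T}c$ carries the executions above to executions for any cost vector $c$. The trajectory $x$ and the broadcast times do not change. •

## 7. Conclusions and future work

For the sample-and-hold dynamics of [14], requiring agents to broadcast together can increase communication by a factor exponential in the size of the network. No centralized trigger avoids this loss, and the synchronizing trigger passes it on to the distributed algorithm. Letting each agent announce its arrival at zero on its own removes the loss and preserves convergence.

The lower bound is a worst-case statement about (3.2) with exact nonnegativity. The set $\Omega_\varepsilon$ has positive measure but is very small, and the deeper levels of the clock have exponentially small amplitudes. The bound does not cover modified flows, such as one in which an agent stops itself at zero without communicating.

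It remains to determine how the cost of synchrony depends on a tolerance in the constraint $x\ge0$, and whether it becomes polynomial under random perturbations of the initial state. Two further questions are whether the exponential behavior occurs for assignment or network flow constraints, and whether the worst case grows faster than every exponential $2^{O(n)}$.
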